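# Stable Equivariant Encoders Keep Symmetry but Lose Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant encoder avoids symmetry increase exactly when it tells apart all distinct orientations of each input. Lin et al. (2026) show that such encoders are dense once the feature space has enough suitable channels. We ask how far this guarantee extends when features are read with finite precision, and find that its two forms come apart. For Lipschitz encoders of unordered $n$-point clouds in $\mathbb R^3$, at input resolution $1/n$, we prove the following: (i) Every encoder, whatever its degrees and channels, shrinks the distance between some cloud and a rotated copy of it by a factor $\exp(c\sqrt{\log n})$; (ii) A single encoder, which may be taken to be a Tensor Field Network, preserves the deviation from every closed subgroup of $O(3)$ within a factor $O(\log^4 n)$; (iii) For one finite subgroup the factor drops to $O(\sqrt{\log n})$, which is optimal for the inversion. Symmetry can therefore be kept at polylogarithmic cost, and orientation cannot.

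## 1 Introduction

Equivariant Neural Networks (ENNs) encode a geometric object as a feature that rotates with it. The feature can have more symmetries than the object. This **symmetry increase** makes different orientations of the object indistinguishable. Lin et al. (2026) determine when the feature space forces it, and prove that with enough suitable channels a small perturbation of the encoder removes it.

That guarantee says that two features are unequal. An application needs them to be far apart compared with the encoder's sensitivity to noise. There are two natural ways to ask for this. We may require that a cloud far from having a symmetry receives a feature far from having it. Or we may require that two distant orientations of a cloud receive distant features. Without margins these requirements are equivalent.

Earlier work gives partial information. Cen et al. (2026) bound the asymmetry of a feature from above by a continuous symmetry measure of the input, a notion due to Zabrodsky et al. (1992). We need a bound from below. Embeddings that separate all clouds provide one, with polynomial loss: sorting achieves distortion $O(n^2)$ (Dym et al., 2025), and several classical embeddings are bi-Hölder (Letrouit & Mérigot, 2026). On the negative side, there are obstructions for smooth maps (Cahill et al., 2024) and for sorting maps (Dym et al., 2025). For arbitrary Hilbert-valued maps, the best lower bound we know in the literature has order $\sqrt{\log n}$ and comes from the construction of Andoni et al. (2018).

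These lower bounds concern arbitrary pairs of clouds. Avoiding symmetry increase is a weaker task, since only pairs in a common orbit need to be separated. We show that the two stable forms of this task have different costs:

- In §3, we prove that keeping orientation costs at least $\exp(c\sqrt{\log n})$. This holds for rotations about one axis, and even for infinite-dimensional features.
- In §4, we prove that keeping all symmetries at once costs between $c\sqrt{\log n}$ and $C\log^4 n$. The upper bound applies to every input and every closed subgroup.

Complete proofs are in the appendices.

## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants, $\epsilon>0$ is smaller than an absolute constant, and $L=\log(1/\epsilon)$.

**Point clouds.** Let $X$ be the space of centered $n$-point clouds in $\mathbb R^3$, with $\|x\|^2=\frac1n\sum_i|x_i|^2$. Let $B_n\subset X$ consist of the clouds contained in the unit ball. We use the root-mean-square distance under the best matching,
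$$d(x,y)=\min_{\sigma\in S_n}\|x-\sigma y\|,$$
and identify clouds at distance zero. Lipschitz constants refer to $d$, so Lipschitz maps are permutation-invariant.

**Encoder.** An encoder is a $1$-Lipschitz $O(3)$-equivariant map $f:B_n\to Y$, where $Y$ is a Hilbert space with an orthogonal action. The Lipschitz constant only fixes the scale of the features.

**Asymmetry.** For a closed subgroup $H\subseteq O(3)$, a cloud $x$ and a feature $y$, put
$$\Delta_H(x)=\max_{h\in H}d(hx,x),\qquad \Delta_H(y)=\sup_{h\in H}\|hy-y\|.$$
Up to a factor $2$, $\Delta_H(y)$ is the distance from $y$ to the fixed-point space $Y^H$.

**Two distortions.** The **symmetry distortion** $\kappa_{\rm sym}(n,\epsilon)$ is the infimum of the $\kappa$ for which some encoder satisfies
$$\Delta_H(f(x))\ge \Delta_H(x)/\kappa\quad\text{for all $x$ and all closed $H$ with }\Delta_H(x)\ge\epsilon. \tag{1}$$
The **orientation distortion** $\kappa_{\rm ori}(n,\epsilon)$ is defined in the same way by
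$$\|f(gx)-f(x)\|\ge d(gx,x)/\kappa\quad\text{for all $x$ and $g$ with }d(gx,x)\ge\epsilon. \tag{2}$$

Clearly $\kappa_{\rm sym}\le\kappa_{\rm ori}$. If we only ask that the left sides be positive whenever the right sides are, both conditions say that $x$ and $f(x)$ have the same isotropy subgroup in $O(3)$. This is the isovariance studied by Lin et al.

## 3 The Distortion of Orientation

This section shows that no feature space gives (2) with a polylogarithmic factor.

**Theorem 3.1.** *Let $n\ge1/\epsilon$. For every $1$-Lipschitz map $f$ from $B_n$ to a Hilbert space, there are $x\in B_n$ and a rotation $g$ about the $z$-axis such that*
$$d(gx,x)\ge\epsilon,\qquad \|f(gx)-f(x)\|\le e^{-c\sqrt L}\,d(gx,x).$$
*In particular, $\kappa_{\rm ori}(n,1/n)\ge\exp(c\sqrt{\log n})$.*

The geometry of a single orbit does not explain this. An orbit has an $\epsilon^2$-net of size $\epsilon^{-O(1)}$, which embeds in Hilbert space with distortion $O(L)$ (Bourgain, 1985). The obstruction comes from having to be Lipschitz across orbits.

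### 3.1 Switch Networks

A **network** is a finite loopless multigraph $(V,E)$ with oriented edges of two kinds. The *gaps* have a common length $\gamma\in(0,1]$. Each *switch* $e$ has a resistance $r_e\ge1$. A **state** $b$ is a set of switches, which are called closed.

A **charge** is a vector $q\in\mathbb R^V$ with sum zero. A **flow** in state $b$ is a vector $J\in\mathbb R^E$ supported on gaps and closed switches. Its net inflow $\partial J$ is a charge, and its cost is
$$c_b(J)=\gamma\sum_{e\text{ gap}}|J_e|+\sum_{e\in b}r_eJ_e^2.$$
A **height** for $b$ is a function $\psi:V\to[0,1]$ that changes by at most $\gamma$ across each gap and is constant across each closed switch.

Point clouds can simulate such networks. The use of dense wires of points is due to Andoni et al. (2018). We add switches and a group action.

**Proposition 3.2.** *Let $Q\ge2$ and $n\ge Q^C$. Take a network with $|V|,|E|\le Q$, and a group $\Gamma\subset O(3)$ of order at most $Q$ that fixes no nonzero vector. There are a scale $\alpha\ge Q^{-C}$ and clouds $x(b,\mathbf q)\in B_n$, indexed by states $b$ and families $\mathbf q=(q_g)_{g\in\Gamma}$ of charges with $\|q_g\|_1\le Q$, with the following properties. The map $x$ is measurable with finite range, and:*

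*(a) $h\,x(b,(q_g)_g)=x(b,(q_{h^{-1}g})_g)$ for $h\in\Gamma$.*

*(b) If $q'_g-q_g=\partial J_g$ for flows with $\|J_g\|_1\le Q$, then*
$$d(x(b,\mathbf q),x(b,\mathbf q'))/\alpha\le\big(\operatorname{avg}_g c_b(J_g)\big)^{1/2}+1/Q.$$

*(c) For any two states,*
$$d(x(b,\mathbf q),x(b',\mathbf q))/\alpha\le\Big(\sum_{e\in b\triangle b'}2/r_e\Big)^{1/2}+1/Q.$$

*(d) For any height $\psi$ for $b$,*
$$d(x(b,\mathbf q),x(b,\mathbf q'))/\alpha\ge\big(\operatorname{avg}_g|\langle\psi,q'_g-q_g\rangle|\big)^{1/2}-1/Q.$$

### 3.2 A Recursive Network

Fix $k\ge1$ and set
$$T=16^k,\qquad m=T^{10},\qquad A_j=T^{5j-1},\qquad r_j=T^{5j+7},\qquad\gamma=3^{-k}.$$

We define two-terminal **blocks**. A block of depth $k$ is one gap. A block of depth $j<k$ consists of $m$ **branches** that share only the two terminals. A branch is a chain $v_0,\dots,v_{11}$ from the first terminal to the second, whose $l$-th link $v_{l-1}v_l$ is a block of depth $j+1$.

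Each branch also has fourteen switches of resistance $r_j$. For $-2\le l\le11$, switch $l$ runs from $v_{l-1}$ to $v_{l+3}$, where indices below $0$ are read as $0$ and indices above $11$ as $11$. The branch has a **dial** $\beta\in\mathbb Z/3$, which closes the switches with $l\equiv\beta$. At most five are closed.

The network $\mathcal N_k$ is one block of depth $0$, with terminals $s,t$. We use only the states given by a setting of all its dials.

Every such state has a height with $\psi(s)=0$ and $\psi(t)=1$. To construct it, use the following labels.

| Dial | Closed switches (node indices) | Labels of $v_0,\dots,v_{11}$ |
|---|---|---|
| 0 | (0,3), (2,6), (5,9), (8,11) | 0, 0, 1, 0, 1, 2, 1, 2, 3, 2, 3, 3 |
| 1 | (0,1), (0,4), (3,7), (6,10), (9,11) | 0, 0, 0, 1, 0, 1, 2, 1, 2, 3, 2, 3 |
| 2 | (0,2), (1,5), (4,8), (7,11), (10,11) | 0, 1, 0, 1, 2, 1, 2, 3, 2, 3, 3, 3 |

Labels agree across closed switches and change by at most one along a link. Working down from the root, give a node with label $i$ the height $\psi(v_0)+\frac i3(\psi(v_{11})-\psi(v_0))$. The change across a block of depth $j$ is then at most $3^{-j}$.

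### 3.3 Random Potentials

Fourier analysis in the charges will turn an encoder into a random potential $\xi\in\mathbb R^V$ for each state. The **drop** of $\xi$ across a block or an edge is its value at the end minus its value at the start.

Fix a block with drop $\omega$. Let $D_i$ be the sum of the drops across the closed switches of its $i$-th branch, and let $\bar D=\frac1m\sum_iD_i$. Link $l$ is spanned by switches $l-3,\dots,l$. So if branch $i$ has dial $\beta$ and link drops $\omega_1,\dots,\omega_{11}$, then
$$\omega=\sum_l\omega_l,\qquad D_i=\omega+\sum_{l\equiv\beta}\omega_l. \tag{3}$$

Write $\mathsf h(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ for the squared Hellinger distance.

**Proposition 3.3.** *For each state $b$ of $\mathcal N_k$, let $\nu_b$ be a probability measure on potentials. Suppose that for every $b$:*

1. *Each block of depth $j$ satisfies $\mathbb E_{\nu_b}\min(\omega^2,a^2)\le\Lambda\,11^{k-j}3^{-k}a$ for $A_0\le a\le A_{k+1}$.*
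2. *Each block of depth $j<k$ satisfies $\mathbb E_{\nu_b}D_i^2\le\Lambda r_j$ for all $i$, and $\mathbb E_{\nu_b}\bar D^2\le\Lambda r_j/m$.*
3. *If $b'$ differs from $b$ in the dial of one branch of a block of depth $j$, then $\mathsf h(\nu_b,\nu_{b'})^2\le\Lambda/r_j$.*
4. *The root satisfies $\mathbb E_{\nu_b}\min(\omega^2,4)\ge1/2$.*

*Then $\Lambda\ge(12/11)^k/(385k)$.*

The idea is that small drops cannot follow a dial, by condition 3. By (3), they contribute $\frac43\omega$ to $D_i$ on average. Condition 2 forces rare large drops to cancel this contribution. One link therefore inherits $4/11$ of the block's mean drop, although its height changes by only $1/3$ as much.

## 4 The Distortion of Symmetry

This section shows that the obstruction disappears when we compare a cloud with its orbit under a whole subgroup.

### 4.1 One Subgroup

**Theorem 4.1.**

*(a) For every $n$ and every finite $H\subset O(3)$, there is a $1$-Lipschitz $H$-equivariant map $u_H$ from $B_n$ to an orthogonal representation of $H$ such that*
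$$\Delta_H(u_H(x))\ge c\,\Delta_H(x)/\sqrt L\quad\text{whenever }\Delta_H(x)\ge\epsilon.$$

*(b) For $H=\{\pm I\}$ and $n\ge1/\epsilon$, the factor $\sqrt L$ is optimal up to a constant.*

The constant does not depend on $H$. Part (a) adapts Naor's (2017; 2021) method of combining duality with a random walk run for logarithmic time. Part (b) is the expander obstruction of Andoni et al. (2018), placed inside orbits.

### 4.2 All Subgroups at Once

At resolution $\epsilon$, we need polynomially many of the maps $u_H$. Concatenating them would lose a polynomial factor. Within orbits, they can be merged much more cheaply.

**Proposition 4.2.** *Let $u_1,\dots,u_M$ be $1$-Lipschitz maps from $B_n$ to Hilbert spaces. Let $0<\eta\le1/4$ and $\ell=\log(M/\eta)$. There is an encoder $f$ such that, for all $x$ and $g\in O(3)$,*
$$\|f(gx)-f(x)\|\ge c\,\ell^{-7/2}\max_i\|u_i(gx)-u_i(x)\|$$
*whenever the maximum is at least $\eta$.*

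The proof selects a short list of maps that locates a point within its orbit. It is a continuous version of the halving argument for witness sets (see Kushilevitz et al., 1996). The selection is made stable by the exponential mechanism of McSherry & Talwar (2007).

**Theorem 4.3.** *For every $n$, some encoder with finite-dimensional features satisfies (1) with $\kappa=CL^4$. It can be taken to be a Tensor Field Network (TFN). Consequently, for $n\ge1/\epsilon$,*
$$c\sqrt L\le\kappa_{\rm sym}(n,\epsilon)\le CL^4,\qquad\kappa_{\rm ori}(n,\epsilon)\ge e^{c\sqrt L}.$$

Here TFN means the architecture of Thomas et al. (2018) in the formulation of Lin et al. (2026).

### 4.3 Consequences for Feature Design

For **symmetry-dependent tasks**, such as testing whether a structure nearly has a given point group, Theorem 4.3 gives a quantitative form of isovariance. Its loss depends only on the resolution.

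For **orientation-dependent tasks**, such as alignment, the same strengthening is false. Adding degrees or channels cannot bring the worst-case loss below that of Theorem 3.1.

## 5 Conclusion

Avoiding symmetry increase and retaining orientation are the same exact property, but their stable versions have different costs. The first is polylogarithmic and the second exceeds every power of the logarithm.

These are worst-case asymptotic statements, and we make no claim about small molecules. The encoder of Theorem 4.3 comes with no bound on network size. We have not determined the exact growth of either distortion.

## A Background

**Transport.** For measures of equal mass, $W_2^2$ is the least value of $\int|p-p'|^2$ over couplings. The function $W_2$ is a metric, and $W_2^2$ is subadditive under sums of pairs of measures. By Birkhoff's theorem, $d(x,y)=W_2(\mu_x,\mu_y)$ for the empirical probability measures.

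Let $\lambda$ be length measure on an arc of length $l$ from $p$ to $p'$. Then
$$W_2^2(\tau\lambda+I\delta_p,\ \tau\lambda+I\delta_{p'})\le2I^2l/\tau. \tag{4}$$
Indeed, the monotone coupling along the arc moves a mass of at most $\tau l+I$ by at most $\min(l,I/\tau)$.

**Gaussian map.** Every Hilbert space has a map $\mathsf E$ into the unit sphere of another, with
$$\|\mathsf E(y)-\mathsf E(y')\|^2=2-2e^{-\|y-y'\|^2}\le2\|y-y'\|^2.$$
This is the feature map of the Gaussian kernel.

**Hellinger distance.** It does not increase under a measurable map. By Cauchy–Schwarz,
$$\Big|\int Y\,d\nu-\int Y\,d\nu'\Big|\le\mathsf h(\nu,\nu')\big(\|Y\|_{L^2(\nu)}+\|Y\|_{L^2(\nu')}\big). \tag{5}$$

**Kirszbraun's theorem.** A $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space.

## B Proofs of The Distortion of Orientation (§3)

### B.1 Proof of Proposition 3.2

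**The drawing.** Number the nodes and the edges starting from $1$. Draw node $v$ as the segment $[0,3|E|]\times\{3v\}\times\{0\}$. Draw an edge $e$ with ends $u<v$ as the arch
$$(3e,3u,0)\to(3e,3u,3)\to(3e,3v,3)\to(3e,3v,0).$$
From its top, remove an open segment $I_e$ starting at $(3e,3u+1,3)$. Its length is $\sqrt\gamma$ for a gap and $1$ for a switch.

What remains is one connected wire $\Omega_v$ for each node. The drawing has total length at most $9Q^2$ and lies in the ball of radius $5Q$. Two of its points at distance less than $1$ lie on a common wire or a common arch.

Extend a height $\psi$ as a constant on each wire and on $I_e$ for each closed switch. By the last observation,
$$|\psi(p)-\psi(p')|\le|p-p'|^2 \tag{6}$$
wherever $\psi$ is defined.

**The measure.** Put $\rho=Q^{20}$. Let $\mu(b,q)$ consist of:

- linear density $\rho$ on all wires;
- an atom of mass $\rho+q_v$ at $(0,3v,0)$ for each node $v$;
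- mass $2/r_e$ for each switch, spread uniformly on $I_e$ if it is closed and placed at one end of $I_e$ otherwise.

The total mass $\mathcal M\le Q^C$ does not depend on $(b,q)$. Moving the mass of each changed switch gives
$$W_2^2(\mu(b,q),\mu(b',q))\le\sum_{e\in b\triangle b'}2/r_e. \tag{7}$$

We carry out a flow with $\|J\|_1\le Q$ in three stages. First, for one edge at a time, move mass $|J_e|$ from the atom of its source node to the near end of $I_e$. By (4), this covers a total $W_2$-distance of at most $\|J\|_1\sqrt{18Q^2/\rho}\le1/(4Q)$. Second, move these masses across all the segments at once, directly for gaps and by (4) for closed switches. The squared cost is at most $c_b(J)$. Third, move them to the target atoms as in the first stage. Hence
$$W_2(\mu(b,q),\mu(b,q+\partial J))\le c_b(J)^{1/2}+1/(2Q). \tag{8}$$

**Rounding.** Let $n_0=\lfloor n/|\Gamma|\rfloor$. Partition the ball of radius $5Q$ into $O(n_0^{3/5})$ cells of diameter at most $Qn_0^{-1/5}$. Round the mass of each cell down to a multiple of $\mathcal M/n_0$ and put it at a fixed point of the cell. Put the remaining mass at the center of the ball.

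This replaces $\mu(b,q)$ by $n_0$ points of equal mass. The rule is measurable with finite range. Its $W_2$-error is $O(Q\sqrt{\mathcal M}\,n_0^{-1/5})$, which is at most $1/(4Q)$ when $n\ge Q^C$.

**Assembly.** Each $g\ne I$ in $\Gamma$ has order at most $Q$, so $\|g-I\|\ge4/Q$. A coordinate of a uniform unit vector $w$ is uniform on $[-1,1]$. Thus $|gw-w|<2/Q^2$ has probability at most $1/(2Q)$. Fix a $w$ that avoids all these events.

For each $g\in\Gamma$, translate the rounding of $\mu(b,q_g)$ by $10Q^3w$ and apply $g$. The balls containing these copies are at distance at least $1$ from each other and from the origin.To center the cloud without disturbing (a), we first make the following modification. Add to each copy $Q^{C_1}$ times its mass as a counterweight, at a point of the same ball at distance at least $1$ from the drawing. Displace the counterweight so that the copy's centroid is independent of $(b,q)$. The displacement is $O(Q^{1-C_1})$, so its $W_2$-size is $O(Q^{1-C_1/2}\sqrt{\mathcal M})$.

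Accordingly, we use $n_0=\lfloor n/(|\Gamma|(1+\lceil Q^{C_1}\rceil))\rfloor$ in the rounding and $\lceil Q^{C_1}\rceil n_0$ points for the counterweight. For large $C_1$ and then large $C$, the rounding and the displacement together have error at most $1/(4Q)$. The centroid of the union is now fixed by $\Gamma$, hence zero.

Put the unused points at the origin and divide all coordinates by $20Q^3$. This defines $x(b,\mathbf q)$, and (a) holds. Set
$$\alpha^2=\frac{n_0|\Gamma|}{(20Q^3)^2\,n\mathcal M}\ge Q^{-2C}.$$
Then $d/\alpha$ equals $|\Gamma|^{-1/2}$ times the $W_2$-distance between the assembled measures before rescaling. Subadditivity, (8) and (7) give (b) and (c).

For (d), use $\psi$ or $1-\psi$ on copy $g$, according to the sign of $\langle\psi,q'_g-q_g\rangle$. Use $0$ at the origin and on the undisplaced counterweights. This function satisfies (6) on the whole support. Integrating (6) against any coupling of the unrounded measures bounds its cost below by $\sum_g|\langle\psi,q'_g-q_g\rangle|$. Subtracting the two errors gives (d). ∎

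### B.2 Proof of Proposition 3.3

We descend through the blocks, as in the diamond-graph argument of Newman & Rabinovich (2003). Put $\Lambda_1=4^k\Lambda$ and $\zeta=\Lambda_1/T=4^{-k}\Lambda$. By condition 1, in every state and for every block,
$$\mathbb E\min(\omega^2,a^2)\le\Lambda_1a,\qquad\Pr(|\omega|>a)\le\Lambda_1/a\qquad(A_0\le a\le A_{k+1}). \tag{9}$$

At depth $j$ we will have chosen a block and fixed the dials of the $j$ branches that contain it. Let $\mathbb E$ denote the expectation when all other dials are independent and uniform, and $\xi\sim\nu_b$. The *value* of the block is
$$\sigma=\mathbb E\big[|\omega|\,\mathbf 1\{A_j<|\omega|\le A_{j+1}\}\big].$$
At the root, condition 4 gives $\frac12\le A_0^2+2\sigma+4\Lambda_1/A_1$. Thus $\sigma\ge\frac15-2\zeta$.

**Choosing a branch.** Suppose $j<k$. Put $\phi=\operatorname{sgn}(\omega)\mathbf 1\{A_j<|\omega|\le A_{j+1}\}$, so that $\sigma=\mathbb E[\phi\omega]$. By Cauchy–Schwarz, (9) and condition 2,
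$$|\mathbb E[\phi\bar D]|\le\sqrt{\Lambda_1/A_j}\,\sqrt{\Lambda_1r_j/m}=\zeta.$$
Fix a branch whose sum $D=D_i$ satisfies
$$\mathbb E[\phi D]\le\zeta. \tag{10}$$

Let $\beta$ be its dial and $\omega_l$ its link drops. Let $\sigma_l$ be the value of link $l$ when we also fix $\beta\equiv l$. Put $Z=\max_l|\omega_l|$ and $u=TA_{j+1}$. Then
$$r_j=T^2u,\qquad A_{j+2}=T^2r_j,\qquad A_{j+1}\Pr(Z>u)\le11\zeta. \tag{11}$$
We split (10) according to the size of $Z$.

**Small drops.** For $\beta'\in\mathbb Z/3$, let $Y_{\beta'}=\phi\,\mathbf 1\{Z\le u\}\sum_{l\equiv\beta'}\omega_l$. This is a function of $\xi$ alone. The sum has at most four terms, so its $L^2$-norm is at most $4\sqrt{\Lambda_1u}$ in every state.

By (5) and condition 3, changing the dial changes the expectation of $Y_{\beta'}$ by at most $8\Lambda_1\sqrt{u/r_j}=8\zeta$. Hence
$$\mathbb E[Y_\beta]\ge\tfrac13\sum_{\beta'}\mathbb E[Y_{\beta'}]-8\zeta=\tfrac13\mathbb E[\phi\omega\mathbf 1\{Z\le u\}]-8\zeta.$$
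By (11), $\mathbb E[\phi\omega\mathbf 1\{Z\le u\}]\ge\sigma-11\zeta$. Now (3) gives
$$\mathbb E[\phi D\,\mathbf 1\{Z\le u\}]\ge\tfrac43\sigma-23\zeta. \tag{12}$$

**Very large drops.** By Cauchy–Schwarz, condition 2 and (9),
$$\mathbb E[|D|\,\mathbf 1\{Z>A_{j+2}\}]\le\sqrt{\Lambda_1r_j}\,\sqrt{11\Lambda_1/A_{j+2}}\le4\zeta. \tag{13}$$

**Intermediate drops.** On the event $u<Z\le A_{j+2}$, (3) gives
$$|\phi D|\le5A_{j+1}+\sum_{l\equiv\beta}|\omega_l|\,\mathbf 1\{A_{j+1}<|\omega_l|\le A_{j+2}\}.$$
Each event $\beta\equiv l$ has probability $1/3$. By (11),
$$\mathbb E[|\phi D|\,\mathbf 1\{u<Z\le A_{j+2}\}]\le55\zeta+\tfrac13\sum_l\sigma_l. \tag{14}$$

**Descent.** Combining (10) with (12)–(14), we get $\frac13\sum_l\sigma_l\ge\frac43\sigma-83\zeta$. Some link therefore has $\sigma_l\ge\frac4{11}\sigma-23\zeta$. We continue with that link. After $k$ steps we reach a gap with value at least
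$$\tfrac15(4/11)^k-37\zeta.$$

The interval $(A_k,A_{k+1}]$ is a union of $20k$ intervals $(a,2a]$. By condition 1, each contributes at most $2\Lambda3^{-k}$ to the value of a gap. Thus
$$\tfrac15(4/11)^k\le40k\Lambda3^{-k}+37\Lambda4^{-k}\le77k\Lambda3^{-k}.\qquad∎$$

### B.3 Proof of Theorem 3.1

Suppose that $f$ satisfies (2) for rotations about the $z$-axis, with some $\kappa\ge1$. Choose an integer $M=e^{O(k^2)}$ that is at least $100$, $|V|$, $|E|$, $2\cdot11^k$, $m$ and $A_{k+1}$. Put
$$R=M^{20},\qquad N=M^{50},\qquad Q=M^{51}.$$
We may assume $\kappa\le M$, since otherwise the bound proved below already holds.

Let $g$ be the rotation by $2\pi/N$ about the $z$-axis. Apply Proposition 3.2 to $\mathcal N_k$ and $\Gamma=\{\pm g^j\}$. With $k=\lfloor c\sqrt L\rfloor$ and $c$ small, its hypothesis on $n$ holds and $\alpha\ge2\epsilon$.

**Turning a transfer of charge into a rotation.** Let $q_0=\delta_t-\delta_s$. Write each charge as $q=zq_0+y$ with $y_t=0$, and define
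$$\Theta(q)=\frac N{2\pi}\sin\Big(\frac{2\pi z}N\Big)q_0+\cos\Big(\frac{2\pi z}N\Big)y.$$
This map has period $Nq_0$. Let $x_b(q)$ be the cloud in state $b$ whose charge at $\pm g^j$ is $\Theta(q-jq_0)$. By Proposition 3.2(a),
$$x_b(q+q_0)=g\,x_b(q).$$

Use $(q_v)_{v\ne s}$ as coordinates, and let $\mathcal B$ be the box where all of them lie in $[-R,R]$. On this box $\|y\|_1\le2MR$, so the charges above have norm at most $Q$. If $q,q+p\in\mathcal B$ and $\|p\|_1\le2M^2$, Taylor's formula gives, for each $j$,
$$\Big\|\Theta(q+p-jq_0)-\Theta(q-jq_0)-\cos\Big(\frac{2\pi(z-j)}N\Big)p\Big\|_1\le\frac{2\pi M^4+4\pi M^3R}N\le M^{-26}. \tag{15}$$

Take $p=q_0$ and the height from §3.2. The average of the absolute values of the cosines is at least $1/2$. So Proposition 3.2(d) gives
$$d(gx_b(q),x_b(q))\ge\alpha/2\ge\epsilon. \tag{16}$$

Next take $p=\partial J$ with $\|J\|_1\le M^2$. The gaps form a connected graph, so the error in (15) is the net inflow of a flow on gaps with norm at most $M^{-25}$. Proposition 3.2(b) gives
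$$d(x_b(q+\partial J),x_b(q))^2\le\alpha^2\big(2c_b(J)+M^{-24}\big). \tag{17}$$

Changing one dial at depth $j$ changes at most ten switches. Proposition 3.2(c) then gives
$$d(x_b(q),x_{b'}(q))^2\le50\alpha^2/r_j. \tag{18}$$

**Spectral measures.** We now pass to Fourier space; for an earlier Fourier lower bound on transport distances, see Naor & Schechtman (2007). Let $F=\mathsf E(2\kappa f/\alpha)$. Then
$$\|F(x)-F(x')\|^2\le8\kappa^2d(x,x')^2/\alpha^2.$$
On the pairs in (16), the left side is at least $2-2/e$.

Let $\Psi_b(q)=\operatorname{vol}(\mathcal B)^{-1/2}F(x_b(q))$ on $\mathcal B$, and let it be zero elsewhere. Let $\nu_b$ have density $\|\widehat\Psi_b(\xi)\|^2$, where the Fourier transform is unitary and $\xi_s=0$. By Plancherel's theorem, $\nu_b$ is a probability measure and
$$\mathbb E_{\nu_b}|e^{i\langle\xi,p\rangle}-1|^2=\|\Psi_b(\cdot+p)-\Psi_b\|_2^2,\qquad\mathsf h(\nu_b,\nu_{b'})\le\|\Psi_b-\Psi_{b'}\|_2.$$

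In the first norm, the points with exactly one of $q,q+p$ in $\mathcal B$ contribute at most $\|p\|_1/R$. By (17), its square is at most $16\kappa^2(c_b(J)+M^{-13})$ when $p=\partial J$.

Apply this to $uJ$ and average over $u\in[0,1]$. Since $\int_0^1|e^{iuw}-1|^2du\ge\frac14\min(1,w^2)$,
$$\mathbb E_{\nu_b}\min(1,\langle\xi,\partial J\rangle^2)\le64\kappa^2\big(c_b(J)+M^{-13}\big)\qquad(\|J\|_1\le M^2). \tag{19}$$
Taking $p=q_0$ instead, the root drop satisfies
$$\mathbb E_{\nu_b}\min(\omega^2,4)\ge(2-2/e)\big(1-1/(2R)\big)\ge1. \tag{20}$$

**The four conditions.** We verify the hypotheses of Proposition 3.3 with $\Lambda=400\kappa^2$.

The terminals of a block of depth $j$ are joined by a path of $11^{k-j}$ gaps. Send a flow of size $1/a$ along it. For $A_0\le a\le M^5$, (19) gives
$$\mathbb E_{\nu_b}\min(\omega^2,a^2)\le128\kappa^2\,11^{k-j}3^{-k}a.$$
This implies condition 1. Condition 3 follows from (18).

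Now replace $\xi$ by $0$ whenever some gap has a drop larger than $M^5$ in absolute value. This event has probability at most $128\kappa^2M^{-4}\le1/8$. The replacement does not depend on $b$, so conditions 1 and 3 persist. Condition 4 follows from (20).

After the replacement, (3) gives $|D_i|,|\bar D|\le M^6$. Apply (19) to a flow of size $M^{-6}$ on each closed switch of branch $i$. Then apply it to a flow of size $M^{-6}/m$ on each closed switch of all $m$ branches. We obtain
$$\mathbb E D_i^2\le64\kappa^2(5r_j+1/M),\qquad\mathbb E\bar D^2\le64\kappa^2(5r_j/m+1/M),$$
which imply condition 2.

Proposition 3.3 gives $400\kappa^2\ge(12/11)^k/(385k)$. For small $\epsilon$, and after decreasing $c$, this yields $\kappa>e^{c\sqrt L}$. ∎

## C Proofs of The Distortion of Symmetry (§4)

### C.1 Proof of Theorem 4.1

Let $V$ be a finite set of clouds, $\pi$ a positive probability vector on $V$, and $w_{xy}\ge0$ weights on unordered pairs. Define
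$$(\mathcal L\phi)(x)=\pi_x^{-1}\sum_yw_{xy}(\phi(x)-\phi(y)),\qquad P_t=e^{-t\mathcal L}.$$
The following Markov type inequality is known (Andoni et al., 2018; Zolotov, 2016). We include the short lifting proof.

**Lemma C.1.** $\sum_{x,y}\pi_xP_t(x,y)d(x,y)^2\le2t\sum_{\{x,y\}}w_{xy}d(x,y)^2$.

*Proof.* Choose ordered representatives, and permutations $\tau_{xy}=\tau_{yx}^{-1}$ with $\|x-\tau_{xy}y\|=d(x,y)$. Let a chain on $V\times S_n$ jump from $(x,\sigma)$ to $(y,\sigma\tau_{xy})$ at rate $w_{xy}/\pi_x$. It is reversible and projects to the original chain.

The map $\iota(x,\sigma)=\sigma x\in X$ moves by exactly $d(x,y)$ in this jump. Let $\tilde{\mathcal L}$ be the lifted operator. The stationary mean square displacement of $\iota$ at time $t$ is
$$2\langle\iota,(1-e^{-t\tilde{\mathcal L}})\iota\rangle\le2t\langle\iota,\tilde{\mathcal L}\iota\rangle=2t\sum_{\{x,y\}}w_{xy}d(x,y)^2.$$
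This displacement dominates the one measured in $d$. ∎

*Proof of (a).* Put $\theta=c/\sqrt L$. Let $V$ be a finite $H$-invariant $(\theta\epsilon/8)$-net of $\{x:\Delta_H(x)\ge\epsilon\}$, which we may assume is nonempty. Let $\Pi$ average functions on $V$ over $H$. We claim that some $1$-Lipschitz $u:V\to\ell_2$ satisfies
$$\Pi u=0,\qquad\|u(x)\|\ge\theta\Delta_H(x)\quad(x\in V). \tag{21}$$

**Duality.** Suppose not. The vectors $\big((\|u(x)\|^2)_x,(\|u(x)-u(y)\|^2)_{\{x,y\}}\big)$ with $\Pi u=0$ form a convex cone. It misses the open convex set whose coordinates are respectively greater than $\theta^2\Delta_H(x)^2$ and less than $d(x,y)^2$.

A separating hyperplane gives nonnegative weights $\pi\ne0$ and $w$ such that
$$\sum_x\pi_x\phi(x)^2\le\sum_{\{x,y\}}w_{xy}(\phi(x)-\phi(y))^2\quad\text{if }\Pi\phi=0, \tag{22}$$
and $\sum w_{xy}d(x,y)^2\le\theta^2\sum\pi_x\Delta_H(x)^2$. Averaging makes the weights $H$-invariant.

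Add the same small positive number to all the weights. This preserves (22), because $\Pi\phi=0$ implies $\sum_{\{x,y\}}(\phi(x)-\phi(y))^2=|V|\sum\phi(x)^2$. After normalization, $\pi$ is a positive probability vector and
$$\sum w_{xy}d(x,y)^2\le2\theta^2\bar\Delta^2,\qquad\text{where }\bar\Delta^2=\sum\pi_x\Delta_H(x)^2\ge\epsilon^2.$$

**Smoothing.** Put $\Phi_x=\sum_yP_t(x,y)\mu_y$. By subadditivity and Lemma C.1,
$$\mathbb E_\pi W_2^2(\mu_x,\Phi_x)\le4t\theta^2\bar\Delta^2.$$
Since $\Phi_{hx}=h\Phi_x$, the measure $\bar\Phi_x=\operatorname{avg}_h\Phi_{hx}$ is $H$-invariant.

Partition the unit ball into $M=O(\epsilon^{-3})$ cells of diameter at most $\epsilon/8$. Let $p(x)\in\mathbb R^M$ list their $\mu_x$-masses. The cell masses of $\Phi_x-\bar\Phi_x$ are $z(x)=(P_t(1-\Pi)p)(x)$. Since $\mathcal L$ commutes with $\Pi$, (22) gives $\mathbb E_\pi\|z\|_2^2\le e^{-2t}$.

Couple as much mass as possible within the cells. For $t=CL$ this gives
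$$\mathbb E_\pi W_2^2(\Phi_x,\bar\Phi_x)\le(\epsilon/8)^2+2\,\mathbb E_\pi\|z\|_1\le(\epsilon/8)^2+2\sqrt M e^{-t}\le(\epsilon/4)^2.$$

Invariance of $\bar\Phi_x$ implies $\Delta_H(x)\le2W_2(\mu_x,\bar\Phi_x)$. Hence $\bar\Delta\le4\theta\sqrt t\,\bar\Delta+\epsilon/2$. For small $c$, this contradicts $\bar\Delta\ge\epsilon$ and proves (21).

**Extension.** Regard $u$ as a function on all orderings of the clouds in $V$. Extend it to $X$ by Kirszbraun's theorem and average over $S_n$. The map
$$u_H(x)=|H|^{-1/2}\big(u(h^{-1}x)\big)_{h\in H}$$
is $1$-Lipschitz and $H$-equivariant.

For $x\in V$, the $H$-average of $u_H(x)$ is zero. So $\Delta_H(u_H(x))\ge\|u_H(x)\|\ge\theta\Delta_H(x)$. Both asymmetries are $2$-Lipschitz in $x$. The bound therefore holds with $\theta/2$ whenever $\Delta_H(x)\ge\epsilon$. ∎

*Proof of (b).* For every large even $M$ there is a $3$-regular graph on $M$ vertices with spectral gap at least an absolute constant (see Hoory et al., 2006). Make each edge a gap, with $\gamma=2/\log_3M$. At least half of all vertex pairs have graph distance at least $1/\gamma$. Call these pairs far.

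Apply Proposition 3.2 with $Q=2M$ and the group $\Gamma$ of the eight diagonal sign matrices. Take $M$ of order $\epsilon^{-c}$, so that $n\ge Q^C$ and $\alpha\ge2\epsilon$. Fix a vertex $s$. Let $x(v,w)$ have charge $\delta_v-\delta_s$ when $\det g=1$, and $\delta_w-\delta_s$ otherwise. Then $-x(v,w)=x(w,v)$.

For a far pair, the height $\min(1,\gamma\operatorname{dist}(v,\cdot))$ gives $\Delta_H(x(v,w))\ge\alpha/2$. Moving $v$ or $w$ along an edge moves the cloud by at most $2\alpha\sqrt\gamma$.

Let $f$ be $1$-Lipschitz. The spectral gap of the product graph gives
$$\mathbb E_{v,w}\|f(x(v,w))-f(x(w,v))\|^2\le C\alpha^2\gamma.$$
So some far pair has $\|f(x)-f(-x)\|\le C\sqrt\gamma\,\Delta_H(x)$, and $\gamma=O(1/L)$. ∎

### C.2 Proof of Proposition 4.2

Write $G=O(3)$, with the operator-norm metric and Haar probability measure. Let $s_0=\lceil C_0\ell\rceil$ for a large constant $C_0$. Fix a $\delta$-net of $G$ of size $O(\delta^{-3})$, where $\delta=\eta/(10^4s_0)$.

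Fix a scale $K\in[\eta,2]$. A **test** is a map $v(x)=\mathsf E(2u_i(gx)/K)$ with $g$ in the net. It is $\lambda$-Lipschitz for $\lambda=3/K$.

A **list** is a tuple $\mathbf v=(v_1,\dots,v_s)$ of tests with $0\le s\le s_0$. There are $e^{O(\ell^2)}$ lists. Define
$$\rho_{\mathbf v}(x,y)=\sum_i\|v_i(x)-v_i(y)\|,\qquad Z_{\mathbf v}(x)=\int_Ge^{-\rho_{\mathbf v}(x,gx)}dg,$$
and give the list the score
$$S_{\mathbf v}(x)=-\log Z_{\mathbf v}(x)-s/10.$$
Let $S^*(x)$ be the largest score. It is nonnegative because the empty list scores zero. Call a list **good at $x$** if its score is at least $S^*(x)-0.01$.

**Lemma C.2.** *Let $y\in Gx$, and suppose that $\|v(x)-v(y)\|\ge1$ for some test $v$. Then $\rho_{\mathbf v}(x,y)\ge1/4$ for every list $\mathbf v$ that is good at $x$.*

*Proof.* Integrating over $\|g-I\|\le1/(s_0\lambda)$ shows that $Z_{\mathbf v}\ge c(s_0\lambda)^{-3}$. For large $C_0$, every list of length $s_0$ therefore has score below $-1$. So a good list can be extended to $\mathbf v^+=(\mathbf v,v)$.

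Write $y=hx$. By invariance of Haar measure, the score of $\mathbf v^+$ at $y$ equals the score of the tuple $\mathbf v^+\circ h$ at $x$. Each entry of that tuple is uniformly within $\lambda\delta$ of a test. Since $2s_0\lambda\delta\le0.01$,
$$\max\big(S_{\mathbf v^+}(x),S_{\mathbf v^+}(y)\big)\le S^*(x)+0.01\le S_{\mathbf v}(x)+0.02. \tag{23}$$

For any $g$, the numbers $a=\|v(x)-v(gx)\|$ and $a'=\|v(y)-v(gx)\|$ have sum at least $1$. Hence $e^{-a}+e^{-a'}\le1+e^{-1}$. The triangle inequality for $\rho_{\mathbf v}$ and invariance of Haar measure now give
$$Z_{\mathbf v^+}(x)+Z_{\mathbf v^+}(y)\le e^{\rho_{\mathbf v}(x,y)}(1+e^{-1})Z_{\mathbf v}(x).$$
Since $\log(2/(1+e^{-1}))>0.37$, the left side of (23) is at least $S_{\mathbf v}(x)+0.27-\rho_{\mathbf v}(x,y)$. The lemma follows. ∎

**Selecting a list.** Let $p_{\mathbf v}(x)$ be the probability vector on lists proportional to $e^{\beta S_{\mathbf v}(x)}$, where
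$$\beta=100\log(2\,\#\text{lists})=O(\ell^2).$$
The good lists have total probability at least $1/2$. Define
$$\hat{\mathbf v}(x)=\mathsf E\big(\sqrt{s_0}\,(v_1(x),\dots,v_s(x))\big),\qquad F_K(x)=\bigoplus_{\mathbf v}\sqrt{p_{\mathbf v}(x)}\;\hat{\mathbf v}(x).$$

Scores are $2s_0\lambda$-Lipschitz, so each $\log p_{\mathbf v}$ is $4\beta s_0\lambda$-Lipschitz. We also have $(\sqrt p-\sqrt{p'})^2\le\frac14(p+p')\log^2(p/p')$. Thus $x\mapsto(\sqrt{p_{\mathbf v}(x)})_{\mathbf v}$ is $3\beta s_0\lambda$-Lipschitz. Each $\hat{\mathbf v}$ has norm one and is $\sqrt2s_0\lambda$-Lipschitz. Hence $F_K$ is $O(\ell^3/K)$-Lipschitz.

For unit vectors $w,w'$ and $a,a'\ge0$, we have $\|aw-a'w'\|\ge\frac a2\|w-w'\|$. For a pair as in Lemma C.2, Cauchy–Schwarz and this inequality give
$$\|F_K(x)-F_K(y)\|^2\ge\tfrac12\cdot\tfrac14\big(2-2e^{-1/16}\big)\ge\tfrac1{100}. \tag{24}$$

**Equivariance.** Let $f_K(x)$ be the function $g\mapsto F_K(g^{-1}x)$ in Hilbert-valued $L^2(G)$. The map $f_K$ is equivariant and has the same Lipschitz bound.

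Suppose $y\in Gx$ and $\|u_i(x)-u_i(y)\|\ge K$. Given $g$, choose a net point $g'$ within $\delta$ of it. The map $u_i(g'\,\cdot)$ separates $g^{-1}x$ and $g^{-1}y$ by at least $K-2\delta\ge K/2$. The corresponding test separates them by at least $1$. So (24) applies for every $g$, and $\|f_K(x)-f_K(y)\|\ge1/10$.

Finally, let $K$ run over the $O(\ell)$ values $2^j\eta\le2$ with $j\ge0$. Then $f=c\,\ell^{-7/2}\bigoplus_KKf_K$ is an encoder. The largest $K$ not exceeding $\max_i\|u_i(gx)-u_i(x)\|$ gives the required bound. ∎

### C.3 Proof of Theorem 4.3

**Lemma C.3.** *For $0<\delta<1$ there is a family $\mathcal H$ of $O(\delta^{-4})$ finite subgroups of $O(3)$ such that every cyclic subgroup $\langle h\rangle$ is within Hausdorff distance $\delta$ of a member of $\mathcal H$.*

*Proof.* Let $p=\lceil100/\delta\rceil$ and take a $(\delta/100)$-net of axes. For each rotation $R$ of order at most $2p$ about one of these axes, include $\langle R\rangle$, $\langle-R\rangle$ and $\langle R,-I\rangle$.

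Write $h=\pm R$, where $R$ is a rotation. If $R$ has order at most $2p$, conjugate $\langle h\rangle$ by a small rotation that moves its axis into the net.

Otherwise $h^2$ has order greater than $p$, possibly infinite. Let $\mathbb T$ be the circle of rotations about the axis of $R$. Then $\langle h\rangle$ is a $(2\pi/p)$-dense subset of $\mathbb T\cup(\det h)\mathbb T$. So is the group generated by $(\det h)I$ and the rotation by $2\pi/p$. Conjugate this last group in the same way. ∎

*Proof of Theorem 4.3.* Let $\theta=c/\sqrt L$ be the factor in Theorem 4.1(a) at resolution $\epsilon/2$. Take $\mathcal H$ from Lemma C.3 with $\delta=\theta\epsilon/8$. Apply Proposition 4.2 to the maps $u_{H'}$ for $H'\in\mathcal H$, with $\eta=\theta\epsilon/4$. Here $\ell=O(L)$.

Let $H$ be closed and $\Delta_H(x)=d(hx,x)\ge\epsilon$. Choose $H'\in\mathcal H$ within $\delta$ of $\langle h\rangle$. Then $\Delta_{H'}(x)\ge\Delta_H(x)/2$. So some $h'\in H'$ satisfies
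$$\|u_{H'}(h'x)-u_{H'}(x)\|\ge\theta\Delta_H(x)/2.$$
Replace $h'$ by an element of $H$ within $\delta$ of it. The separation remains at least $\theta\Delta_H(x)/4\ge\eta$. Proposition 4.2 now gives
$$\Delta_H(f(x))\ge c\,\Delta_H(x)/L^4.$$

This bound survives, with a smaller constant, any equivariant perturbation that is uniformly much smaller than $\epsilon/L^4$. The image of $f$ is compact. By the Peter–Weyl theorem, projection onto a large finite-dimensional invariant subspace $Y$ is such a perturbation.

To obtain a TFN, first extend $f$ to $X$ by nearest-point projection onto the invariant convex set $B_n$. Then convolve with a narrow smooth radial kernel. These steps preserve equivariance and the Lipschitz bound.

Lin et al. (2026, §5.2) prove that TFNs with a smooth non-polynomial activation approximate every smooth equivariant, permutation-invariant map $X\to Y$, together with its derivatives, uniformly on compact sets. Take a close $C^1$ approximation on $B_n$. By convexity it is $2$-Lipschitz there, and half of it is the required encoder.

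The lower bounds in the statement are Theorems 4.1(b) and 3.1. ∎
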